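# Recurrent Kernels meet Satisfiability: Conditional Hardness at the Edge of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

A Recurrent Kernel is the infinite-width limit of a reservoir computer. Dong, Ohana, Rafayelyan and Krzakala evaluate it on $n$ time series of length $\tau$ with $O(n^2\tau)$ operations. We study when the factor $\tau$ can be saved, for the Gaussian Recurrent Kernel with scalar inputs, $\tau$ a fixed power of $n$, and running times polynomial in the number $b$ of bits of precision. There are three results. a) At the edge of chaos, where the reservoir variance is $\sigma_r^2=1$, no polynomial saving is possible under the Strong Exponential Time Hypothesis (SETH), or even under its weaker version for formulas. This also holds for the final predictions, and for the arcsine kernel with a critical bias. b) For bounded $\sigma_r$, time $\tilde O(n\tau+n^2\min\{\tau,|\sigma_r^2-1|^{-1}\})$ suffices, including in the chaotic phase. Under the same hypothesis the second term has the optimal exponent. c) At $\sigma_r^2=1$, a polynomial saving exists whenever $b\le C\log n$, and under SETH its exponent must tend to zero as $C$ grows. For consecutive windows of a single series, time $\tilde O(n^2+n\tau)$ suffices.

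## 1 Introduction

Reservoir Computing drives a random recurrent network with a time series and fits a linear readout [2]. As the network grows, inner products between its states approach a deterministic Recurrent Kernel [3]. Dong et al. [1] proved a convergence rate and proposed this kernel as a replacement for large reservoirs. Their algorithm runs one scalar recursion for every pair of series. With $n$ training series and $m$ test series of length $\tau$, it costs $O(n^2\tau)$ for the forward pass and $O(mn\tau)$ for prediction.

There is good reason to doubt that pairs must be treated one by one. The ordinary Gaussian kernel on $n$ vectors of dimension $\tau$ has the same naive cost, yet it reduces to one matrix product. It takes time $n^{2+o(1)}$ when $\tau\le n^{0.17}$ [4], and $O(n^{2.38})$ when $\tau=n$ [5].

Existing lower bounds for kernel methods do not exclude a similar acceleration. Backurs, Indyk and Schmidt [6] showed that high-precision kernel ridge regression needs almost quadratic time under SETH, and Shah, Silwal and Xu [7] give more recent quadratic bounds. Musco and Woodruff [8] reduce matrix multiplication to low-rank kernel approximation. These bounds stop at $n^2$ or at the cost of a matrix product. Later work on Recurrent Kernels concerns their stability [9] and other network topologies [10]. We know of no earlier lower bound that accounts for the recurrent iterations.

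The answer depends on the reservoir variance. Reservoirs have long been observed to compute best near the transition from order to chaos [11], where the memory of the mean-field recursion diverges [12]. Long memory alone does not make a kernel expensive, since a linear recursion with infinite memory is still a matrix product. We show that near the transition the nonlinear recursion can evaluate Boolean formulas.

The proof borrows several ideas. Commutators compute conjunctions in the work of Barrington [13] and products in that of Ben-Or and Cleve [14]. Computing in the leading coefficient of a small parameter is standard in border complexity [15]. Hardness from formula satisfiability comes from [16], and splitting variables into three groups appears in [17]. Repeating a gadget and interpolating goes back to Valiant [18]. Here interpolation serves to run the kernel recursion backwards in time, which makes commutators available.

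**Main contributions —** We first prove that, at the edge of chaos, the forward and prediction costs of [1] have optimal exponents unless formula satisfiability has an exponentially faster algorithm. For $m=n=\tau$, the Gaussian Recurrent Kernel then needs time $n^{3-o(1)}$, against $O(n^{2.38})$ without recurrence.

We then give an algorithm that matches the lower bound on both sides of the transition. In particular, a fixed chaotic variance is as cheap as a fixed stable one, up to factors polynomial in $b$ and $\log(n\tau)$.

The lower bounds are conditional and worst-case. They use high precision, and series that are not consecutive windows of one signal. We prove that both features are needed, by giving faster algorithms at $\sigma_r^2=1$ when either is absent.

## 2 Recurrent Kernels and hardness hypotheses

**The Gaussian Recurrent Kernel** is the limit of a reservoir with Random Fourier Features [1, Eq. (9)]. For two scalar series $i,j$ it is the last term $k_\tau(i,j)$ of
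$$
k_0=1,\qquad k_{t+1}=\exp\big(-\Lambda(1-k_t)-\Delta^{(t)}\big),\qquad \Delta^{(t)}=(i^{(t)}-j^{(t)})^2. \tag{1}
$$
Here $\Lambda=\sigma_r^2$ is bounded by a constant, and the input variance has been absorbed into the series. For identical inputs, the fixed point $k=1$ is attracting if $\Lambda<1$ and repelling if $\Lambda>1$. We call $\Lambda=1$ the edge of chaos and define the effective length
$$
\tau_*=\min\{\tau,\ 1/|\Lambda-1|\}.
$$

**Three tasks.** Let $G$ be the $n\times n$ kernel matrix of the training series, and $K$ the $n\times m$ matrix between training and test series. We consider computing:

1. the matrix $K$;
2. only the sum of its entries;
3. the predictions $W_oK$, given a row $o$ of training labels and a fixed ridge parameter $\alpha>0$.

In the third task, $W_o$ may be $oG(G^2+\alpha I)^{-1}$, as in [1, Algorithm 1], or the usual $o(G+\alpha I)^{-1}$. With $m=n$, a lower bound for the first task is also one for the forward pass, since $K$ is a block of the kernel matrix of all $2n$ series.

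**Precision.** Inputs are multiples of $2^{-b}$ of modulus at most $2^b$, and outputs are required to within $2^{-b}$. The notation $\tilde O$ hides a polynomial in $b$ and $\log(mn\tau)$. Algorithms have random access to their input, so constant padding need not be written out. They may be randomized with bounded error.

**Hypotheses.** Both concern satisfiability in $v$ variables.

- *SETH* [19]: for every $\zeta>0$ there is $\kappa$ such that $\kappa$-CNF satisfiability cannot be decided in time $O(2^{(1-\zeta)v})$.
- *Formula-SETH* (see [16]): the same statement for AND/OR/NOT formulas of size $v^\kappa$.

SETH implies Formula-SETH.

**Layered formulas.** A formula of level $0$ is an OR of leaves. A formula of level $h+1$ is an OR of terms $\Phi_1\wedge\Phi_2$, where $\Phi_1$ and $\Phi_2$ have level $h$. Each OR may have any positive number of arguments. Each leaf $\lambda$ carries a bit $x_\lambda$.

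## 3 Hardness theorem and computational complexity

### 3.1 Lower bound

We make two assumptions on the parameters:

- The number of test series is $m=\lceil n^\mu\rceil$, and $\tau_*\ge n^\gamma$, for fixed rationals $\mu,\gamma>0$.
- The length $\tau$ and the variance $\Lambda$ are prescribed functions of $n$. They have $O(\log n)$ bits and are computable in time polynomial in $\log n$.

The main example is $\Lambda=1$ with $\tau=\lceil n^\gamma\rceil$.

**Theorem 1.** (Gaussian kernel) *Under these assumptions, fix $\delta>0$ and one of the three tasks.*

*(a) Under Formula-SETH, no algorithm solves it in time $\tilde O(mn\cdot n^{\gamma-\delta})$.*

*(b) Under SETH, there is a constant $C$ such that no such algorithm exists even for $b\le C\log n$.*

*Both statements hold for series that take only two values, with all labels equal to one.*

Put $z=1-k$ and $\eta=\Lambda-1$. If the series take values in $\{0,\sqrt\varepsilon\}$, each step of (1) applies one of two maps,
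$$
g_x(z)=1-\exp\big(-(1+\eta)z-\varepsilon x\big),\qquad x\in\{0,1\},
$$
where $x$ indicates whether the two inputs differ. The three propositions below use only the following properties. The maps are holomorphic in $(z,\varepsilon,\eta)$ near the origin, are real for real arguments, and satisfy
$$
\begin{gathered}
g_0(0,\varepsilon,\eta)=0,\qquad g_0(z,0,\eta)=g_1(z,0,\eta)=:g(z,\eta),\\
g(z,0)=z-z^2/2+O(z^3),\qquad \partial_\varepsilon g_1(0,0,0)=1.
\end{gathered}\tag{2}
$$
Compositions, local inverses and primes refer to the variable $z$. A *word* is a composition of letters $g_0^{\pm1},g_1^{\pm1}$. Its *value* $Z(\varepsilon,\eta)$ is the image of $z=0$. Only words without inverses come from actual time series. Constants in the propositions depend only on $g_0$ and $g_1$.

**Proposition 1.** (Short words stay near the origin) *There are $c_0,C_0>0$ such that the value of any word of length at most $T$ is holomorphic for $|\varepsilon|\le c_0/T^2$ and $|\eta|\le c_0/T$. On this domain, $|Z|\le C_0T|\varepsilon|\le1$.*

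*Proof.* By (2), on a fixed neighborhood of the origin,
$$
|g_x^{\pm1}(z)-z|\le C(|z|^2+|\eta z|+|\varepsilon|).
$$
Take $c_0$ small. While $|z|\le\sqrt{c_0}/T$, a letter sends $z$ to a point of modulus at most $(1+1/T)|z|+C|\varepsilon|$. By induction, the first $T$ iterates have modulus at most $eCT|\varepsilon|\le\sqrt{c_0}/T$. ∎

**Proposition 2.** (Words evaluate formulas) *There is $c_1>0$ with the following property. Let $\Phi$ have level $h$ and $s$ leaves, and put $M=2^h$. From the shape of $\Phi$ alone, one can write a word of length $L\le2\cdot4^hs$ in the letters $g_0^{\pm1}$ and $g_{x_\lambda}^{\pm1}$ such that, for real parameters with*
$$
|\eta|\le c_1^{h+1}/L,\qquad 0<\varepsilon\le(c_1/L^2)^{M+1},
$$
*its value is $0$ when $\Phi$ is false and at least $\varepsilon^M/4$ when $\Phi$ is true.*

*Proof.* A leaf receives the word $g_0^{-1}\circ g_{x_\lambda}$. An OR receives the composition of the words of its arguments. If $\Phi_1,\Phi_2$ have words $P,Q$, their AND receives
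$$
R^{-1}\circ Q^{-1}\circ R\circ Q,\qquad\text{where } R=g_0^{-1}\circ P\circ g_0\circ P^{-1}. \tag{3}
$$
This word has length $4|P|+2|Q|+4\le4(|P|+|Q|)$, which gives the bound on $L$. It is the identity if $P$ or $Q$ is. By induction, every false formula gives exactly the identity.

Say that a word has *order* $\nu\ge1$ and *field* $\phi$ if it equals $z+\varepsilon^\nu\phi(z,\eta)+O(\varepsilon^{\nu+1})$. The field may vanish. For words $P,Q$ of order $\nu$ with fields $\phi,\psi$, Taylor expansion gives three rules:

- $P\circ Q$ and $P^{-1}$ have order $\nu$ and fields $\phi+\psi$ and $-\phi$.
- $g_0^{-1}\circ P\circ g_0$ has order $\nu$ and field $(\phi\circ g)/g'$.
- $P^{-1}\circ Q^{-1}\circ P\circ Q$ has order $2\nu$ and field $\phi'\psi-\psi'\phi$.

To check the last one, write $P=z+\varepsilon^\nu\tilde\phi$ and $Q=z+\varepsilon^\nu\tilde\psi$ exactly. Then
$$
P\circ Q-Q\circ P=\varepsilon^\nu(\tilde\phi\circ Q-\tilde\phi)-\varepsilon^\nu(\tilde\psi\circ P-\tilde\psi)=\varepsilon^{2\nu}(\phi'\psi-\psi'\phi)+O(\varepsilon^{2\nu+1}),
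$$
and $(Q\circ P)^{-1}$ has derivative $1+O(\varepsilon)$.

Let $w$ be the integer obtained from a formula by reading OR as a sum and AND as a product. It is positive exactly when the formula is true. We claim that at level $\ell$ the word has order $2^\ell$, and its field is holomorphic with
$$
\phi(0,0)=w,\qquad |\phi-w|\le w/2\quad\text{on } |z|,|\eta|\le c_1^{\ell+1}. \tag{4}
$$
For a leaf this follows from (2) and continuity, if $c_1$ is small. Sums preserve (4), which settles OR.

For AND, let $P,Q$ have fields $\phi,\psi$ and integers $w_1,w_2$, and put $r=c_1^{\ell+1}$. The field of $R$ is $\chi=(\phi\circ g)/g'-\phi$. By (2),
$$
\chi(z,0)=w_1z+O(z^2).
$$
The field $\chi'\psi-\psi'\chi$ of (3) therefore equals $w_1w_2$ at the origin.

On the polydisc of radius $r/2$ we have $|g-z|\le Cr^2\le r/4$ and $|g'-1|\le Cr$. Cauchy's estimate gives $|\phi'|\le Cw_1/r$ on the polydisc of radius $3r/4$. Hence $|\chi|\le Cw_1r$ at radius $r/2$. At radius $r/4$ it follows that $|\chi'|\le Cw_1$ and $|\psi'|\le Cw_2/r$, so
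$$
|\chi'\psi-\psi'\chi|\le Cw_1w_2.
$$
This constant does not depend on $r$. By the Schwarz lemma, the field is within $w_1w_2/2$ of its central value at radius $c_1r$, provided $c_1$ is small. This proves (4).

If $\Phi$ is true, the expansion of $Z$ in $\varepsilon$ thus starts at $\varepsilon^M$, with coefficient at least $1/2$. By Proposition 1 and Cauchy's estimate, the remaining terms total at most
$$
2(\varepsilon L^2/c_0)^{M+1}\le2(c_1/c_0)^{M+1}\varepsilon^M.
$$
This is below $\varepsilon^M/4$ when $c_1\le c_0/3$. ∎

We now remove the inverses. Take any finite family of words of length at most $L$. For an integer $J\ge-1$, replace every inverse letter $g_x^{-1}$ by the iterate $g_x^{J}$, and let $Z_J$ be the vector of resulting values. The vector we want is $Z_{-1}$, while time series can produce $Z_0,Z_1,\dots$

**Proposition 3.** (Extrapolation to negative time) *Let $p\ge1$ and $T=pL$, and suppose $0<16\varepsilon\le c_0/T^2$ and $4|\eta|\le c_0/T$. Let $\Psi$ be holomorphic and bounded by $A$ on the closed polydisc of radius $16C_0T\varepsilon$. Then*
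$$
\Big|\Psi(Z_{-1})-\sum_{J=0}^{p-1}(-1)^J\binom p{J+1}\Psi(Z_J)\Big|\le A2^{-p}. \tag{5}
$$

*Proof.* In formal power series, give $z$ and $\eta$ weight $1$, and $\varepsilon$ weight $2$. By (2), every term of $g_x-z$ has weight at least $2$. Let $U_x$ be the operator that substitutes $g_x$ for $z$. Then $U_x-I$ raises weights by at least one, so for every integer $J$, including negative ones,
$$
U_x^J=\sum_{\ell\ge0}\binom J\ell(U_x-I)^\ell .
$$
A modified word is obtained by applying a product of operators $U_x$ and $U_x^J$ to $z$. A factor of degree $\ell$ in $J$ raises the weight by at least $\ell$. The part of weight $\nu$ is therefore a polynomial in $J$ of degree at most $\nu-1$, whatever the length of the word.

Set $z=0$ and replace $(\varepsilon,\eta)$ by $(\theta^2\varepsilon,\theta\eta)$. For $\nu\ge1$, the coefficient of $\theta^\nu$ in $Z_J$ has degree at most $\nu-1$ in $J$. Sums and products preserve this property, so it holds for $\Psi(Z_J)$, whose constant term does not depend on $J$.

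The expression inside the absolute value in (5) is a $p$-th finite difference in $J$. As a function of $\theta$, it therefore vanishes to order $p+1$ at zero. All the words involved have length at most $T$, so by Proposition 1 it is holomorphic and bounded by $2^pA$ for $|\theta|\le4$. The Schwarz lemma bounds it at $\theta=1$ by $2^pA\,4^{-p-1}$. ∎

*Proof of Theorem 1.* We may take $\delta$ rational and smaller than $\min\{1,\mu,\gamma\}$. Suppose the algorithm exists, and let $\mathcal F$ be a satisfiability instance with $v$ variables, $v$ large.

**Splitting the variables.** Put
$$
v_1=\Big\lceil\frac{v}{1+\mu+\gamma-\delta/2}\Big\rceil,\qquad n=2^{v_1}.
$$
Write an assignment as $(u,u',u'')$, where $u$ has $v_1$ bits and $u'$ has $\lfloor\mu v_1\rfloor$ bits. There are at most $2n^{\gamma-\delta/2}$ choices of $u''$, and $mn\cdot n^{\gamma-\delta/2}=O(2^v)$.

For each $u''$ we express $\mathcal F(u,u',u'')$ as a layered formula with at most $n^{\delta/4}$ leaves, at a level independent of $u''$. Every leaf will be either a *training leaf*, which is a function of $u$, or a *test leaf*, which is a function of $u'$. Each is computable in time $v^{O(1)}$.

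For (a), $\mathcal F$ has polynomial size. By formula balancing [20], we can rewrite it in polynomial time with depth $O(\log v)$ and negations only at the leaves. Write each binary OR as $(\Phi_1\wedge\Phi_1)\vee(\Phi_2\wedge\Phi_2)$, and equalize levels using $\Phi_1=\Phi_1\wedge\Phi_1$. The result has level $O(\log v)$ and $v^{O(1)}$ leaves. Literals of $u''$ become constant training leaves.

For (b), suppose first that $\mathcal F$ is a CNF with $O(v)$ clauses. Divide them into a constant number of groups, a power of two, with at most $\delta v_1/8$ clauses each. A group $\mathcal C$ is satisfied exactly when
$$
\bigvee_{S\subseteq\mathcal C}\ [u\text{ satisfies every clause of }S]\wedge[(u',u'')\text{ satisfies every clause of }\mathcal C\setminus S].
$$
This formula has level $1$ and at most $2n^{\delta/8}$ leaves. Joining the groups by a binary tree of ANDs gives a formula of constant level.

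In both cases, take the OR over all $u''$, which does not raise the level. Then take the AND with a formula of the same level, built as a binary AND tree on test leaves that are constantly $1$. Call the result $\Phi$, its level $h$, and its word length $L$. The formula $\Phi$ is true at $(u,u')$ exactly when this pair extends to a satisfying assignment. It is false whenever all its test leaves are set to $0$.

**Choosing the parameters.** With a large integer constant $C_1$, put
$$
M=2^h,\qquad a=C_1Mv,\qquad \varepsilon=4^{-a},\qquad p=4aM,\qquad b=2p.
$$
Then $b=v^{O(1)}$ in case (a) and $b=O(\log n)$ in case (b). Moreover
$$
pL\le n^{\gamma-\delta/4}v^{O(1)},\qquad c_1^{-h}\le v^{O(1)},\qquad|\eta|\le n^{-\gamma}.
$$
Hence $\varepsilon$ and $\eta$ satisfy the hypotheses of Propositions 2 and 3. We also have $pL=o(\tau)$ and $16C_0pL\varepsilon\le n^{-3}$.

**Building the series.** Fix $J\in\{0,\dots,p-1\}$, and read the modified word in the order in which its letters act. Create one training series for each $u$ and one test series for each $u'$, repeating test series to obtain exactly $m$.

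At a letter belonging to a training leaf $\lambda$, the training series takes the value $2^{-a}x_\lambda(u)$ and all test series are zero. At a test leaf the roles are exchanged. At the remaining letters all series are zero. Prepend zeros to reach length $\tau$, which has no effect since $g_0(0)=0$.

For any two series, $1-k_\tau$ is the value of the modified word under some assignment of bits to the leaves, and this assignment does not depend on $J$. For a training and a test series, it is the assignment given by $(u,u')$. For two training series, it sets all test leaves to $0$. Let $Z_J$ collect the values for both kinds of pairs.

By Proposition 2, all training–training coordinates of $Z_{-1}$ vanish. The training–test coordinates are nonnegative. Their sum $\Sigma$ is zero if $\mathcal F$ is unsatisfiable, and at least $\varepsilon^M/4$ otherwise.

**Reading the answer.** For the first two tasks, let $\Psi$ be the sum of the entries of $K$, viewed as a function of the values $1-k_\tau$. Then $\Psi(0)-\Psi(Z_{-1})=\Sigma$.

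For the third task, let $\Psi$ be the sum of the predictions, with all labels equal to one. At both $0$ and $Z_{-1}$, the matrix $G$ is the all-ones matrix. All entries of $W_o$ then equal $n/(n^2+\alpha)$, or $1/(n+\alpha)$ for the usual ridge formula. Thus $\Psi(0)-\Psi(Z_{-1})$ is $\Sigma$ times a number that is at least $1/(2n)$.

On the polydisc of radius $n^{-3}$, both $G$ and $G^2$ move by $O(1/n)$ in operator norm, so the regularized inverses have norm at most $2/\alpha$. For every task, $\Psi$ is therefore holomorphic there and bounded by $n^{O(1)}$.

Call the algorithm once for each $J$, and once on zero series to obtain $\Psi(0)$. If it is randomized, take medians of $O(v)$ repetitions. By (5) we obtain $\Psi(0)-\Psi(Z_{-1})$ with error at most
$$
n^{O(1)}(2^{-p}+2^{p-b})=n^{O(1)}2^{-4aM}.
$$
The true value is either $0$ or at least $2^{-2aM}/(8n)$. Comparison with $2^{-3aM}$ decides whether $\mathcal F$ is satisfiable.

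**Running time.** Building the series takes $(m+n)n^\gamma v^{O(1)}$, and the calls take $mn\cdot n^{\gamma-\delta}v^{O(1)}$. The total is
$$
2^vn^{-\delta/2}v^{O(1)}=O(2^{(1-\zeta)v}),\qquad \zeta=\frac{\delta}{4(1+\mu+\gamma)}.
$$
Since $\zeta$ does not depend on the polynomial bounding the size of $\mathcal F$, this proves (a).

For (b) we use the sparsification lemma [21]. For every $\kappa$ and $\zeta'>0$, it writes a $\kappa$-CNF as an OR of at most $2^{\zeta'v}$ CNFs with $O_{\kappa,\zeta'}(v)$ clauses, in time $2^{\zeta'v}v^{O(1)}$. Take $\zeta'=\zeta/2$. If the algorithm existed for every $C$, then $\kappa$-CNF satisfiability would take time $O(2^{(1-\zeta/2)v})$ for every $\kappa$, contradicting SETH. ∎

### 3.2 Matching algorithms

The next result shows that Theorem 1 has the right dependence on $\Lambda$, and that the constant $C$ in its part (b) must grow as $\delta$ tends to zero. The case $\Lambda<1$ is the finite-memory truncation already used in [1].

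**Theorem 2.** (Upper bounds) *Consider the kernel matrix $G$ of $n$ scalar series under (1).*

*(a) It can be computed in time $\tilde O(n\tau+n^2\tau_*)$.*

*(b) For all $C,\gamma>0$ there is $\delta>0$ such that, when $\Lambda=1$, $\tau=\lceil n^\gamma\rceil$ and $b\le C\log n$, it can be computed in time $O(n^{2+\gamma-\delta})$.*

*Proof.* Put $y_t=-\log k_t$, so that $y_{t+1}=\Lambda(1-e^{-y_t})+\Delta^{(t)}$. Differentiation and the inequality $1-e^{-y}\ge y/(1+y)$ give
$$
0\le\frac{\partial k_{t+1}}{\partial k_t}\le\Lambda e^{-\Delta^{(t)}},\qquad
0\le\frac{\partial\log y_{t+1}}{\partial\log y_t}\le\frac1{1+y_t/2},\qquad
\frac1{y_{t+1}}\le\frac1\Lambda\Big(1+\frac1{y_t}\Big), \tag{6}
$$
where the last two bounds require $y_t>0$.

For $\Lambda\le1$, absolute rounding errors at most add up. For $\Lambda>1$, the same is true of errors in $\log y_t$, and every nonzero $y_t$ lies between $(4^b+\tau)^{-1}$ and $\Lambda+4^{b+1}$. A step of the recursion therefore costs $\tilde O(1)$ at sufficient accuracy.

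**(a)** Let $\ell=\lceil C_2(b+\log\tau)/|\eta|\rceil$ with $C_2$ large. If $\eta=0$ or $2\ell\ge\tau$, iterate directly. Otherwise, if $\eta<0$, the first bound in (6) shows that the last $\ell$ steps suffice.

If $\eta>0$, sort the series by their first $\tau-2\ell$ entries. In time $\tilde O(n\tau)$, this gives each series a label that identifies its prefix. For two series with equal labels, $y_{\tau-2\ell}=0$ exactly. For unequal labels, replace the unknown positive value $y_{\tau-2\ell}$ by $1$. In both cases run the last $2\ell$ steps.

We check that the replacement is harmless. By the third bound in (6), from $\ell$ steps onward both the true and the replaced trajectory satisfy
$$
1/y\le\Lambda^{-\ell}(4^b+\tau)+1/\eta\le2/\eta.
$$
Their logarithms differ by $O(b+\log\tau)$. By the second bound, each of the last $\ell$ steps divides this difference by at least $1+\eta/4$. Since $e^{-y}$ is $1$-Lipschitz in $\log y$, the final error is below $2^{-b-1}$.

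**(b)** Put $\rho=\tau^{-1/6}$. Cut time into blocks of length $B\le\tau^{1/12}$, prepending zeros if needed. For a given pair of series, call a block *loud* if the sum of $\Delta^{(t)}$ over it exceeds $\rho^2/8$, and *quiet* otherwise.

By the first bound in (6), we may restart from $k=1$ just before the last $\lceil8(b+2)/\rho^2\rceil$ loud blocks, with error at most $2^{-b-2}$. If there are fewer loud blocks, we start at time zero.

One step in a quiet block gives $y\le2$. For $\rho\le y\le2$, the inequality $1-e^{-y}\le y-y^2/4$ shows that another such step gives at most $y-y^2/8$, so $1/y$ grows by at least $1/8$. Hence $y$ enters $[0,\rho]$ within $8/\rho+2$ quiet steps. By monotonicity it stays there until the next loud block.

Iterate directly on the loud blocks, and on those that begin fewer than $8/\rho+2$ steps after a loud block ends. This takes $O(b\rho^{-2}(B+\rho^{-1}))=O(b\sqrt\tau)$ steps per pair. Every other block is quiet and is entered with $y\le\rho$.

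Let $Y(y,\Delta_1,\dots,\Delta_B)$ be the map across one block. For complex $|y|\le1$ we have $|1-e^{-y}|\le|y|(1+|y|)$. By induction over the block, the entire function $Y$ is bounded by $1/B$ when $|y|+\sum|\Delta_t|\le1/(3B)$. When $|y|+\sum|\Delta_t|\le3\rho$, its Taylor polynomial of total degree $D$ thus has error at most $2(9B\rho)^{D+1}$.

Since $B\rho\le\tau^{-1/12}$, a constant $D=D(C,\gamma)$ makes this error smaller than $2^{-b}\tau^{-2}$. We use this polynomial on all remaining blocks. The exact steps are $1$-Lipschitz in $y\ge0$, so the errors add up to $O(2^{-b}/\tau)$, and the computed states stay in the required range.

Now take $B=\lfloor n^{2\delta}\rfloor$, with $\delta$ so small that $B\le\tau^{1/12}$ and $(B+1)^{2D}\le n^{1/10}$ for large $n$. In the Taylor polynomial, the coefficient of each power of $y$ is a polynomial of degree at most $2D$ in the entries of the two series. It is therefore an inner product of two vectors of length at most $n^{1/10}$, one for each series. Each vector can be formed in time $\tilde O(n^{1/5})$, and its entries become $O(\log n)$-bit integers after a common scaling.

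An $n\times n^{1/10}$ matrix can be multiplied by an $n^{1/10}\times n$ matrix in time $n^{2+o(1)}$ [4]. A constant number of such products per block gives the coefficients and the loudness for all pairs. The total time is $n^{2+o(1)}(\tau/B+\sqrt\tau)=O(n^{2+\gamma-\delta})$. ∎

### 3.3 When can the iterations be avoided?

Table 1 collects the bounds. The exponent of the cost is symmetric about the transition. For every fixed $\Lambda\neq1$, the kernel matrix costs little more than writing it down. The full factor $\tau$ appears as $|\Lambda-1|$ approaches $1/\tau$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Fixed $\Lambda\ne1$ | $n^2$ | $n^2$ (output size) |
| $\lvert\Lambda-1\rvert\asymp n^{-\beta}$, $\beta>0$ | $n^{2+\min(\beta,\gamma)}$ | same exponent (Formula-SETH) |
| $\Lambda=1$ | $n^{2+\gamma}$ [1] | same exponent (Formula-SETH) |
| $\Lambda=1$, $b\le C\log n$ | $n^{2+\gamma-\delta(C)}$ | $\delta(C)\to0$ as $C\to\infty$ (SETH) |
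| $\Lambda=1$, consecutive windows (Section 4) | $n^2$ | $n^2$ (output size) |

*Table 1: Cost of the Gaussian kernel matrix for $\tau=\lceil n^\gamma\rceil$ and $0<\gamma\le1$. Factors polynomial in $b$ and $\log n$ are omitted.*

## 4 Time series prediction

The forecasting experiments of [1] have two further features. They use the arcsine kernel with a bias, and their series are windows of one signal. We treat these in turn.

**The arcsine kernel** corresponds to the erf activation. With bias variance $\sigma_b^2>0$, it is defined by $k_0=0$ and
$$
k_{t+1}(i,j)=\frac2\pi\arcsin\frac{2V_t(i,j)}{\sqrt{(1+2V_t(i,i))(1+2V_t(j,j))}},\qquad V_t(i,j)=\sigma_r^2k_t(i,j)+i^{(t)}j^{(t)}+\sigma_b^2.
$$
For zero input, $V_t$ converges to some $V_*>0$, as shown below. The bias is *critical* if $4\sigma_r^2=\pi\sqrt{1+4V_*}$.

Every $\sigma_r^2>\pi/4$ has a critical bias. Indeed, this relation determines $V_*$, and the fixed-point equation then gives
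$$
\sigma_b^2=V_*-\tfrac12\sqrt{1+4V_*}\,\arctan\frac{2V_*}{\sqrt{1+4V_*}}>0.
$$

**Theorem 3.** (Arcsine kernel) *Fix $\sigma_r^2>\pi/4$ and its critical bias. Both conditional lower bounds of Theorem 1 hold for the arcsine kernel, with the condition $\tau\ge n^\gamma$ in place of $\tau_*\ge n^\gamma$.*

*Proof.* Use the same series, but encode a bit $x$ as $(-1)^x2^{-a}$, including in the padding. The product of two inputs is $\varepsilon(1-2x)$, where $x$ now indicates whether they differ. All series have the same diagonal value $q_t=k_t(i,i)$, which follows the map
$$
H(q)=\frac2\pi\arcsin\frac{2V}{1+2V},\qquad V=\sigma_r^2q+\sigma_b^2+\varepsilon.
$$
This map is increasing, concave and bounded, with $H(0)>0$. It has a unique fixed point $q_\varepsilon$, where its slope is below one, so $q_\varepsilon$ is holomorphic in $\varepsilon$ near zero. Concavity also gives
$$
0\le q_\varepsilon-H(q)\le(1-H(0)/q_\varepsilon)(q_\varepsilon-q)\qquad(0\le q\le q_\varepsilon).
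$$

The padding lasts at least $\tau/2$ steps, so after it all kernel values are within $e^{-c\tau}$ of $q_\varepsilon$. At most $pL=o(\tau)$ steps remain. Each has a bounded Lipschitz constant, because the argument of the arcsine stays away from $\pm1$. With an error far below $2^{-b}$, we may therefore start these steps exactly at $q_\varepsilon$.

Put $z=q_\varepsilon-k$ and $V_\varepsilon=\sigma_r^2q_\varepsilon+\sigma_b^2+\varepsilon$. The steps become
$$
g_x(z)=q_\varepsilon-\frac2\pi\arcsin\frac{2(V_\varepsilon-\sigma_r^2z-2\varepsilon x)}{1+2V_\varepsilon}.
$$
Here $g_0(0)=0$, and the two maps agree at $\varepsilon=0$. At the origin,
$$
g'=\frac{4\sigma_r^2}{\pi\sqrt{1+4V_*}}=1,\qquad g''<0,\qquad \partial_\varepsilon g_1>0.
$$
Rescaling $z$ and $\varepsilon$ by positive constants gives (2), with no dependence on $\eta$.

The proof of Theorem 1 now applies. In the third task, the all-ones matrix is multiplied by $q_\varepsilon$, so the entries of $W_o$ are still equal and of order $1/n$. The signal changes by a factor $2^{\pm O(M)}$, and the threshold $2^{-3aM}$ still separates the two cases. ∎

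**Consecutive windows** share most of their steps. For the Gaussian kernel this removes the factor $\tau$, even at the edge of chaos and at high precision.

**Theorem 4.** (Windows) *Let $\Lambda=1$, and let the $n$ series be the consecutive windows of length $\tau$ of one scalar series. Their kernel matrix under (1) can be computed in time $\tilde O(n^2+n\tau)$.*

*Proof.* Fix a diagonal of $G$. Each of its entries is obtained by composing $\tau$ consecutive maps $k\mapsto e^{k-1-\Delta^{(t)}}$ from a single list of fewer than $n+\tau$ maps. Every such composition is holomorphic and bounded by $1$ on the unit disc, and is a $1$-Lipschitz self-map of $[0,1]$.

Let $p=\lceil C_3(b+\log\tau)^2\rceil$ with $C_3$ large. Cover $[0,1-2^{-p}]$ by $O(p)$ subintervals, each with half-length at most one eighth of the distance from its center to $1$. Represent a composition by its values at $p$ Chebyshev nodes in each subinterval. To evaluate it, move any argument above $1-2^{-p}$ down to that point, interpolate, and clip the result to $[0,1]$.

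On each subinterval, the Taylor polynomial of degree $p-1$ has error $O(8^{-p})$. Chebyshev interpolation has Lebesgue constant $O(\log p)$. Stored values with error $E$ thus give evaluations with error $O(E\log p+2^{-p})$.

Build this representation for every dyadic range of the list of length at most $\tau$, by evaluating its two halves in succession. Their errors add, by the Lipschitz property. There are $O(n+\tau)$ ranges and $O(\log\tau)$ levels, so all errors are at most $2^{-p}(\log p)^{O(1+\log\tau)}$.

Every window splits into $O(\log\tau)$ dyadic ranges. Its kernel value is therefore obtained to within $2^{-b}$ in time $\tilde O(1)$. Summing over the $O(n)$ diagonals proves the claim. ∎

## 5 Conclusion

Under Formula-SETH, the pairwise algorithm of Dong et al. has the optimal exponent for general series at the edge of chaos, among algorithms that are polynomial in the precision. For the Gaussian kernel, moving away from the transition in either direction replaces $\tau$ by $\min\{\tau,|\sigma_r^2-1|^{-1}\}$, and no further polynomial saving is possible under the same hypothesis.

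Two questions remain open. We have not determined the best exponent at precision $C\log n$ for a given $C$. Our hard series are also weak and highly structured, so we do not know the cost for typical series from a chaotic system.

## References

[1] J. Dong, R. Ohana, M. Rafayelyan, F. Krzakala. Reservoir Computing meets Recurrent Kernels and Structured Transforms. *NeurIPS*, 2020. arXiv:2006.07310.

[2] H. Jaeger. The "echo state" approach to analysing and training recurrent neural networks. GMD Report 148, 2001.

[3] M. Hermans, B. Schrauwen. Recurrent kernel machines: computing with infinite echo state networks. *Neural Computation*, 2012.

[4] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.*, 1982.

[5] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Comput.*, 1990.

[6] A. Backurs, P. Indyk, L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NeurIPS*, 2017. arXiv:1704.02958.

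[7] R. Shah, S. Silwal, H. Xu. Even faster kernel matrix linear algebra via density estimation. arXiv:2510.02540, 2025.

[8] C. Musco, D. P. Woodruff. Is input sparsity time possible for kernel low-rank approximation? *NeurIPS*, 2017. arXiv:1711.01596.

[9] J. Dong, E. Börve, M. Rafayelyan, M. Unser. Asymptotic stability in Reservoir Computing. arXiv:2206.03854, 2022.

[10] G. A. D'Inverno, J. Dong. Comparison of Reservoir Computing topologies using the Recurrent Kernel approach. arXiv:2401.14557, 2024.

[11] N. Bertschinger, T. Natschläger. Real-time computation at the edge of chaos in recurrent neural networks. *Neural Computation*, 2004.

[12] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. *ICLR*, 2017.

[13] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *J. Comput. Syst. Sci.*, 1989.

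[14] M. Ben-Or, R. Cleve. Computing algebraic formulas using a constant number of registers. *SIAM J. Comput.*, 1992.

[15] K. Bringmann, C. Ikenmeyer, J. Zuiddam. On algebraic branching programs of small width. *J. ACM*, 2018.

[16] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams. Simulating branching programs with edit distance and friends. *STOC*, 2016.

[17] A. Abboud, V. Vassilevska Williams, H. Yu. Matching triangles and basing hardness on an extremely popular conjecture. *STOC*, 2015.

[18] L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.*, 1979.

[19] R. Impagliazzo, R. Paturi. On the complexity of k-SAT. *J. Comput. Syst. Sci.*, 2001.

[20] P. M. Spira. On time-hardware complexity tradeoffs for Boolean functions. *Hawaii International Conference on System Sciences*, 1971.

[21] R. Impagliazzo, R. Paturi, F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 2001.
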